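# Minimizing Unavoidable Manipulation with Few Mistakes in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification of agents who may alter their features, at a known norm cost, in order to be accepted. When the margin is small, every error-free classifier is manipulated, and the maximum margin direction can be a very poor choice. We ask whether a learner that rarely errs can match the *least manipulated* error-free classifier. Over $T$ rounds, we compare against classifiers that clear the positive agents by $\gamma$ and the negative agents by $1/T$. Fix any norm, a dimension $d\ge2$, and a bounded sequence, chosen in advance, that admits such a classifier. We give a randomized learner that, in expectation, induces $O(\sqrt T\log T)$ excess manipulations and makes $O(\min\{\gamma^{-d/2}+\log^2T,\ \sqrt T\log T\})$ mistakes. One version has only $O(\log^2T)$ expected false positives for every $\gamma$. For Euclidean costs, small $\gamma$, and a manipulation radius at most half the data radius, we show that this many mistakes are necessary at this level of manipulation, up to logarithmic factors. The lower bound holds even when the maximum margin is a constant. Our algorithm takes time exponential in $d$.

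## 1 Introduction

A lender that publishes its approval rule invites applicants to adjust their records to it. The lender may then care about two things: how often its decisions are wrong, and how many applicants it pushes into misreporting. A rule can do perfectly on the first count and badly on the second. To keep out unqualified applicants it must set the bar high, and qualified applicants must then manipulate to reach it.

If the two groups are far apart, some rule is both correct and free of manipulation. If they are close, no linear rule has both properties, but correct rules can still differ greatly in how much manipulation they cause. This paper asks how many mistakes an online learner must make to do as well as the best of them.

The difficulty is that a manipulated report hides whether the agent would have been truthful under another rule. The learner could find out by accepting everyone, but that produces the mistakes it wants to avoid.

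### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016). In the online setting, Dong et al. (2018) and Chen et al. (2020) bound Stackelberg regret, and Ahmadi et al. (2021) bound the mistakes of a strategic perceptron. Manipulation, or its cost, appears as an offline criterion in Milli et al. (2019), Zhang and Conitzer (2021) and Lechner and Urner (2022).

The closest work is Shen et al. (2024), whose model we use and who raise the issue of controlling mistakes and manipulations jointly. Let $d_*$ be the maximum margin and $2/c$ the distance an agent is willing to move. Under convexity conditions on the norm, their strategic max-margin algorithm makes finitely many mistakes, and it induces finitely many manipulations when $d_*>2/c$. For $d_*\le 2/c$ they give no bound on manipulation by positive agents. We know of no earlier result that competes with the least manipulated error-free classifier under a mistake constraint.

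For manipulation graphs, Hutton et al. (2026) obtain $\sqrt T$ misclassification regret by occasionally accepting everyone. They also show that learners confined to the hypothesis class cannot in general match their bound. Exploration of this kind can cost order $\sqrt T$ false positives, and we use the geometry of the responses to avoid it. With full information, Sinha and Vaze (2025) obtain regret $\tilde O(\sqrt T+T^\beta)$ with constraint violation $\tilde O(T^{1-\beta})$ in fixed dimension. Our problem has the same form, with mistakes as violations, but its feedback is censored.

Several of our tools are borrowed. Proxy data come from Ahmadi et al. (2021), and their use with aligned classifiers from Shen et al. (2024). We use halving (Littlestone, 1988), optimistic exponential weights (Auer et al., 2002) and implicit exploration (Kocák et al., 2014). Lemma 1 is related to harmonic-sum bounds for feedback graphs (Alon et al., 2017), and our square-root bound on false negatives to apple tasting (Helmbold et al., 2000). Lemma 5 is a cap-counting argument in the tradition of Dudley (1974). Matching moments by conditioning on parity is a standard device, applied to restricted projections by Cholaquidis (2026).

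### 1.2 Outline and contributions

Section 2 defines manipulation regret. The benchmark has clearance $\gamma$ on positive agents and $\delta$ on negative agents. Section 3 gives the algorithm. For fixed $d\ge2$, $\delta=1/T$ and bounded sequences chosen in advance that admit a benchmark, our results are as follows.

- For every norm, positive agents manipulate at most $O(\sqrt T\log T)$ more times in expectation than under the best benchmark (Theorem 1). The main tool is an estimator that uses the line on which a manipulating agent must lie.
- One version of the algorithm makes $O(\log^2T)$ false positives and $O(\sqrt T\log T)$ false negatives in expectation, even for $\gamma=0$. The other makes $O(\gamma^{-d/2}+\log^2T)$ expected mistakes in total (Theorem 2).
- For Euclidean costs, $2/c$ at most half the data radius, and small $\gamma$, regret $R\in[\sqrt T,T/13]$ forces $\Omega(\min\{\gamma^{-d/2},T/R\})$ mistakes (Theorem 3 and Corollary 1). The exponent $d/2$ is therefore exact. In this setting, neither the $\sqrt T$ rate nor some logarithmic growth in the mistakes can be avoided (Proposition 1).

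### 1.3 Notation

We write $\|\cdot\|_*$ for the dual of $\|\cdot\|$, $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and TV for total variation distance. Expectation given the first $t-1$ rounds is $\mathbb E_t$. Throughout, $d\ge2$ and $T\ge4$, and $C_d$ denotes constants depending only on $d$.

## 2 Problem Setting

### 2.1 Agent responses and proxy data

Agent $t$ has true features $A_t\in\mathbb R^d$ and a label $\ell_t\in\{\pm1\}$. Acceptance is worth $2$ to the agent.

**Assumption 1 (Cost).** Reporting $x$ costs $c\|x-A_t\|$. The learner knows $c$, the norm, and the direction $v(y)\in\arg\max_{\|w\|\le1}y^\top w$ in which agents move.

Put $\alpha:=2/c$. A *classifier* is an affine function $H(x)=y^\top x+b$ with $\|y\|_*=1$, also written $(y,b)$. It approves a report $x$ when $H(x)\ge\alpha$. As derived in Shen et al. (2024, Lemma 1), an agent facing $H_t=(y_t,b_t)$ reports

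$$
r_t=\begin{cases}A_t+(\alpha-H_t(A_t))\,v(y_t),&0\le H_t(A_t)<\alpha,\\ A_t,&\text{otherwise.}\end{cases}
$$

The first case is a *manipulation*. The agent is approved exactly when $H_t(A_t)\ge0$, so we say that $H$ *accepts* $x$ if $H(x)\ge0$. A *mistake* is a false positive or a false negative.

In round $t$ the learner publishes $H_t$ and then observes $(r_t,\ell_t)$. For a negative agent, the *proxy* is $s_t:=r_t-\alpha v(y_t)$ if $H_t(r_t)=\alpha$, and $s_t:=r_t$ otherwise. In both cases $A_t$ lies on the segment $[s_t,r_t]$.

### 2.2 Margins and unavoidable manipulation

A classifier that makes no mistake and induces no manipulation separates the labels by a slab of width $\alpha$. No such classifier exists when $d_*<\alpha/2$. In that regime, maximizing the margin can be the wrong goal.

**Example 1.** Take the Euclidean plane and $\alpha=1/2$. One negative agent is at the origin, one positive agent is at $(0,\frac14)$, and $T-2$ positive agents are at $(\frac35,\frac3{10})$. The maximum margin direction is $e_2$, and $d_*=\frac18$. Every error-free classifier with this direction is manipulated $T-1$ times. The classifier $((\frac35,\frac45),-\frac1{20})$ takes the values $-\frac1{20},\frac3{20},\frac{11}{20}$ at the three points. It is error-free and is manipulated once. ∎

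### 2.3 Manipulation regret

Fix $\gamma\in[0,1]$ and $\delta\in(0,1]$. A *benchmark* is a classifier $H$ with $|b|\le1$ such that

$$
H(A_t)\ge\gamma\ \text{ if }\ell_t=+1,\qquad H(A_t)\le-\delta\ \text{ if }\ell_t=-1.
$$

Its direction separates the data with margin at least $(\gamma+\delta)/2$. The parameter $\delta$ acts as a resolution and enters our upper bounds only logarithmically.

**Assumption 2 (Feasibility).** The sequence $(A_t,\ell_t)_{t\le T}$ is fixed in advance, satisfies $\|A_t\|\le1$, and admits a benchmark. The learner knows $T$, $\gamma$ and $\delta$.

We call such sequences *feasible*. Let OPT be the smallest number of manipulations that a benchmark induces on the sequence. The learner's *regret* is the number of manipulations it induces, minus OPT.

## 3 Algorithm

### 3.1 Candidates

Let $\mathcal G$ be a $\delta/4$-net of $\{(y,b):\|y\|_*=1,\ |b|\le2\}$ in the metric $\|y-y'\|_*+|b-b'|$. We may take its size to be $N\le(18/\delta)^{d+1}$. Its members are the *candidates*. Set

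$$
L:=\ln(NT^2),\qquad \Lambda:=2\ln T,\qquad \eta_1:=\min\Big\{\tfrac14,\sqrt{L/(\Lambda T)}\Big\}.
$$

In round $t$ the learner draws a candidate $G_t=(y_t,b)$ from a distribution $p_t$. It publishes $H_t=(y_t,b_t)$ for some $b_t\ge b$.

### 3.2 Estimating truthfulness

Suppose $\ell_t=+1$. A candidate $G$ has *gain* $g_t(G):=\mathbf 1\{G(A_t)>\alpha\}$. Define

$$
I_t:=g_t(G_t),\qquad q_t(x):=p_t\{G:G(x)>\alpha\}.
$$

If the agent manipulates, then $G_t(A_t)\le G_t(r_t)\le\alpha$. Hence $I_t=\mathbf 1\{G_t(r_t)>\alpha\}$ is observable, and $I_t=1$ implies $r_t=A_t$.

When $I_t=0$ the learner may not know $q_t(A_t)$. It does know that $A_t$ lies on the line $r_t+\mathbb Rv(y_t)$. We therefore put

$$
\rho_t(G):=\min\{q_t(x):x\in r_t+\mathbb Rv(y_t),\ G(x)>\alpha\},
$$

with $\min\emptyset=\infty$. For a learning rate $\eta$, the estimated gain is

$$
\hat g_t(G):=\frac{I_t\,g_t(G)}{q_t(A_t)+\eta}+\frac{2\eta}{\rho_t(G)+\eta}.
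$$

Both terms can be computed from the observations. When $\ell_t=-1$, we set $g_t=\hat g_t=I_t=0$.

### 3.3 Capping the threshold

Partition the dual unit sphere into at most $17^d$ *cells*, each within distance $1/8$ of a center on the sphere. For a cell with center $y_0$, put $v_0:=v(y_0)$. All $y,y'$ in the cell satisfy

$$
\tfrac78\le y^\top v_0\le1,\qquad y'^\top v(y)\ge0. \tag{1}
$$

Each cell keeps two lists. The list $\mathcal S_t^+$ contains $4v_0$ and the features of all earlier false negatives, which were reported truthfully. The list $\mathcal S_t^-$ contains $-4v_0$ and the proxies from earlier negative rounds whose published direction lay in the cell. For $y$ in the cell, define

$$
\overline\theta_t(y):=\min_{x\in\mathcal S_t^+}y^\top x,\qquad
\underline\theta_t(y):=\max_{x\in\mathcal S_t^-}y^\top x,\qquad
m_t(y):=\tfrac12\big(\overline\theta_t(y)+\underline\theta_t(y)\big).
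$$

*Capping* lowers the threshold $-b$ to $m_t(y)$ whenever it exceeds that value.

### 3.4 The procedure

> **Algorithm 1.** Choose capping on (if $\gamma>0$) or off. Set $\eta=\eta_1$ and give each candidate weight $1/N$. For $t=1,\dots,T$:
>
> **Step 1.** Normalize the weights to obtain $p_t$, and draw $G_t=(y_t,b)\sim p_t$. Publish $(y_t,\max\{b,-m_t(y_t)\})$ if capping is on, and $G_t$ otherwise.
>
> **Step 2.** Observe $(r_t,\ell_t)$. Multiply the weight of each $G$ by $\exp(\eta(\hat g_t(G)-I_t))$.
>
> **Step 3.** If $\ell_t=-1$, delete every candidate that accepts both $s_t$ and $r_t$. After a false negative, delete every $G$ with $G(r_t)<\gamma$.
>
> **Step 4.** If the total weight is at most $e^{-20L}$, start a new *epoch*: halve $\eta$ and reset each surviving weight to $1/N$.

Deletions are permanent. A round is *capped* if $H_t\ne G_t$.

Step 4 reconciles the two objectives. With high probability, a small total weight means that the learner is far ahead of the benchmark. That lead pays for the larger regret of a smaller learning rate, so only logarithmically many epochs are needed.

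## 4 Performance Guarantees

Assumptions 1 and 2 hold throughout this section.

### 4.1 Preliminaries

Let $H=(y,b)$ be a benchmark attaining OPT, and let $G^\circ$ be a candidate within $\delta/4$ of $(y,b+\delta/2)$. On the unit ball, $\delta/4\le G^\circ-H\le3\delta/4$. So $G^\circ$ rejects every negative agent and is at least $\gamma$ on every positive agent. Since $A_t\in[s_t,r_t]$ in negative rounds, $G^\circ$ is never deleted. Also, $H(A_t)\ge\alpha$ implies $g_t(G^\circ)=1$, so

$$
\sum_{t:\ell_t=+1}(1-g_t(G^\circ))\le\mathrm{OPT}. \tag{2}
$$

The weight of $G^\circ$ is always at least $N^{-1}e^{-\eta T}$. Step 4 can therefore apply only if $\eta T\ge19L$. As $\eta_1\ge1/T$, every rate used lies in $[1/T,1/4]$, and there are at most $\log_2T$ epochs.

The next two lemmas show that the second term of $\hat g_t$ is small on average, yet makes the estimate optimistic for every candidate.

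**Lemma 1.** *In every positive round, $\sum_Gp_t(G)/(\rho_t(G)+\eta)\le\Lambda$.*

*Proof of Lemma 1.* Fix $u\ge0$. For each $G$ with $\rho_t(G)\le u$, choose a point attaining the minimum that defines $\rho_t(G)$. These finitely many points are collinear. If there are any, let $x'$ and $x''$ be the extreme ones. An affine function that exceeds $\alpha$ somewhere on $[x',x'']$ does so at an endpoint. Thus

$$
p_t\{\rho_t\le u\}\le q_t(x')+q_t(x'')\le2u.
$$

The sum in the lemma equals

$$
\int_0^\infty\frac{p_t\{\rho_t\le u\}}{(u+\eta)^2}\,du
\le\int_0^\infty\frac{\min\{1,2u\}}{(u+\eta)^2}\,du
=2\ln\Big(1+\frac1{2\eta}\Big)\le\Lambda.\qquad∎
$$

**Lemma 2.** *For every candidate $G$, $\ \mathbb E_t\exp\big(\eta(g_t(G)-\hat g_t(G))\big)\le1$.*

*Proof of Lemma 2.* This is clear if $g_t(G)=0$. Otherwise write $q=q_t(A_t)$ and $a=\eta/(q+\eta)$. Whichever candidate is drawn, the observed line contains $A_t$, so $\rho_t(G)\le q$. Since $I_t$ is Bernoulli with mean $q$,

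$$
\mathbb E_te^{-\eta\hat g_t(G)}\le e^{-2\eta a}(1-q+qe^{-a})\le\exp\big(-2\eta a-qa+\tfrac12qa^2\big).
$$

Now $qa=\eta-\eta a$ and $qa^2\le\eta a$, so the exponent is at most $-\eta$. ∎

Let $W_t$ be the total weight at the start of round $t$, and $W_t'$ the total weight after Step 3. Let $\mu_t$ be the $p_t$-mass deleted in round $t$.

**Lemma 3.** *There are random variables $X_t\ge0$ such that*

$$
\ln(W_t'/W_t)\le X_t-\mu_t,\qquad \mathbb E\exp\Big(\sum_{t\le T}X_t\Big)\le e^{6L}.
$$

*Moreover, $\mathbb E\sum_t\mu_t\le Q:=24L\log_2T$.*

*Proof of Lemma 3.* In negative rounds take $X_t=0$. In a positive round, with $q=q_t(A_t)$, Lemma 1 gives

$$
\sum_Gp_t(G)\hat g_t(G)\le I_t+2\eta\Lambda,\qquad
\sum_Gp_t(G)\hat g_t(G)^2\le\frac{2I_t}{q+\eta}+8\eta\Lambda.
$$

We have $0\le\eta\hat g_t\le3/2$, and $e^x\le1+x+x^2$ on this range. Using $\eta\le1/4$,

$$
\sum_Gp_t(G)e^{\eta\hat g_t(G)}\le1+\eta I_t+X_t,\qquad X_t:=4\eta^2\Lambda+\frac{2\eta^2I_t}{q+\eta}.
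$$

Deleted candidates contribute at least $\mu_t$ to the left side. Therefore

$$
W_t'/W_t\le e^{-\eta I_t}(1+\eta I_t+X_t-\mu_t)\le e^{X_t-\mu_t}.
$$

The second term of $X_t$ lies in $[0,\frac12]$ and has conditional mean at most $2\eta^2$. Hence

$$
\mathbb E_te^{X_t}\le e^{4\eta^2\Lambda+4\eta^2}\le e^{6\eta_1^2\Lambda}\le e^{6L/T}.
$$

Iterating gives the exponential bound, and Jensen's inequality gives $\mathbb E\sum_tX_t\le6L$.

An epoch starts with total weight at most $1$, and the weight exceeds $e^{-20L}$ at the start of its last round. Summing over the epoch gives $\sum\mu_t\le20L+1+\sum X_t$. Summing over epochs gives $\mathbb E\sum_t\mu_t\le21L\log_2T+6L\le Q$. ∎

### 4.2 Manipulation bound

**Theorem 1.** *With capping on or off, the expected number of manipulations by positive agents is at most $\mathrm{OPT}+14\sqrt{TL\ln T}$. The expected regret is at most $14\sqrt{TL\ln T}$ plus the expected number of false positives.*

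*Proof of Theorem 1.* Epoch $i$ has rate $\eta_i=2^{1-i}\eta_1$. Whether a round belongs to it is determined by the past. By Lemma 2 and Markov's inequality,

$$
\eta_i\sum_{t\in\text{epoch }i}\big(g_t(G^\circ)-\hat g_t(G^\circ)\big)\le L
$$

except with probability $e^{-L}$. By Lemma 3, $\sum_tX_t\le7L$ except with probability $e^{-L}$. All these inequalities hold together with probability at least $1-1/T$. Assume that they do.

Let $R_i:=\sum_{t\in\text{epoch }i}(g_t(G^\circ)-I_t)$, and let $W$ be the total weight at the end of epoch $i$, before any reset. The weight of $G^\circ$ is at most $W$, so

$$
\eta_iR_i\le L+\ln N+\ln W\le2L+\ln W.
$$

Lemma 3 gives $\ln W\le7L$, so $R_i\le9L/\eta_i$ for every epoch. For every epoch except the last, $\ln W\le-20L$, so

$$
R_i\le-18L/\eta_i=-9L/\eta_{i+1}.
$$

Thus $\sum_iR_i\le0$ if there are at least two epochs. In all cases,

$$
\sum_iR_i\le\min\{T,\,9L/\eta_1\}\le13\sqrt{TL\ln T}.
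$$

A positive agent manipulates only if $I_t=0$. By (2), this happens at most $\mathrm{OPT}+\sum_iR_i$ times. The exceptional event adds at most $1$ in expectation. Finally, every manipulation by a negative agent is a false positive. ∎

### 4.3 Mistake bounds

Call directions $y,y'$ *aligned* if $y'^\top v(y)\ge0$ and $y^\top v(y')\ge0$. Put $\kappa=d+1$ for the Euclidean norm and $\kappa=17^d$ otherwise.

Two independent draws from any distribution on $\mathcal G$ have aligned directions with probability at least $1/\kappa$. For a general norm this follows from (1), since they share a cell with at least that probability. In the Euclidean case, at most $d+1$ vectors have pairwise negative inner products. The claim then follows from the theorem of Motzkin and Straus (1965): in a graph with independence number $k$, two i.i.d. vertices are equal or adjacent with probability at least $1/k$.

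**Lemma 4.** *In a negative round, let $f$ and $f'$ be the conditional probabilities of an uncapped and a capped false positive. Then $f\le2\kappa\,\mathbb E_t\mu_t+f'$.*

*Proof of Lemma 4.* Let $F$ be the set of surviving candidates that would be published unchanged and that accept $A_t$. It has mass $f$. With probability $1-f-f'$ the agent is rejected. Then $s_t=r_t=A_t$, and all of $F$ is deleted.

Suppose instead that $G=(y,b)\in F$ is drawn. We claim that every $G'\in F$ aligned with $G$ and satisfying $G'(A_t)\ge G(A_t)$ is deleted. This is clear if $G(A_t)>\alpha$, since then $s_t=r_t=A_t$. Otherwise,

$$
s_t=A_t-G(A_t)v(y),\qquad r_t=A_t+(\alpha-G(A_t))v(y).
$$

So $G'(s_t)\ge G'(A_t)-G(A_t)\ge0$, and alignment gives $G'(r_t)\ge G'(A_t)\ge0$.

By symmetry, these pairs $(G,G')$ have $p_t\otimes p_t$-mass at least $f^2/(2\kappa)$. Hence

$$
\mathbb E_t\mu_t\ge(1-f-f')f+\frac{f^2}{2\kappa}\ge\frac{f(1-f')}{2\kappa}\ge\frac{f-f'}{2\kappa}.\qquad∎
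$$

The remaining mistakes are counted geometrically.

**Lemma 5.** *Let $\varepsilon>0$. Suppose that $\|y_i\|_*\le1$, $\|z_i\|\le1$ and $y_i^\top z_i\le-\varepsilon$ for $i=1,\dots,m$, and that $y_j^\top z_i\ge0$ whenever $i<j$. Then $m\le C_d\,\varepsilon^{-d/2}$.*

*Proof of Lemma 5.* In an Auerbach basis, $\|z\|_\infty\le\|z\|$ and $\|y\|_\infty\le\|y\|_*$. Scale each $z_i$ up so that $\|z_i\|_\infty=1$. This preserves the inner product inequalities. At least $m/(2d)$ of the points lie on one facet of the cube. Keep only these, and identify the facet with $[-1,1]^{d-1}$.

The affine function $z\mapsto y_j^\top z$ is $\sqrt d$-Lipschitz. It is nonnegative at the earlier points and at most $-\varepsilon$ at $z_j$. So the Euclidean unit ball in $\mathbb R^{d-1}$ centered at $z_j$ has an open cap of height $\varepsilon/\sqrt d$ that misses the unit balls centered at the earlier points. These caps are disjoint, lie in $[-2,2]^{d-1}$, and each has volume at least $\varepsilon^{d/2}/C_d$. ∎

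**Lemma 6.** *With capping on, the total number of false negatives and capped false positives is at most $C_d\,\gamma^{-d/2}$.*

*Proof of Lemma 6.* Fix a cell and a surviving candidate $(y,b)$ with $y$ in it. By (1), if the candidate accepted a proxy in $\mathcal S_t^-$, it would also accept the corresponding report and would have been deleted. It is also at least $\gamma$ at every earlier false negative. The points $\pm4v_0$ satisfy the same inequalities because $|b|\le2$. Thus

$$
\underline\theta_t(y)<-b\le\overline\theta_t(y)-\gamma.
$$

In particular, the gap $\omega_t:=\overline\theta_t(y_t)-\underline\theta_t(y_t)$ lies in $(\gamma,8]$. Also $m_t(y_t)\ge-3$, so $b_t\le3$ and $H_t(A_t)\le4$. Every proxy therefore has norm at most $5$.

A false negative adds a point $x$ to the positive list with $y_t^\top x<m_t(y_t)$. A capped false positive adds a point $x$ to the negative list with $y_t^\top x\ge m_t(y_t)$. In either case, the updated lists contain points $x_t^+$ and $x_t^-$ with

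$$
y_t^\top(x_t^+-x_t^-)\le\omega_t/2.
$$

For every later round $t'$ in the same cell, $y_{t'}^\top(x_t^+-x_t^-)\ge\omega_{t'}$.

Consider those of these mistakes that occur in the cell and have $\omega_t\in[\omega,\frac32\omega)$, where $\omega\le8$. Put $z_t:=x_t^+-x_t^--\omega v_0$. Then $\|z_t\|\le17$, and (1) gives

$$
y_t^\top z_t\le\tfrac34\omega-\tfrac78\omega=-\tfrac18\omega,\qquad y_{t'}^\top z_t\ge0
$$

for every later such round $t'$. Lemma 5, applied to the vectors $z_t/17$, bounds the number of these rounds by $C_d\,\omega^{-d/2}$. Sum over $\omega=\gamma(3/2)^i$, $i\ge0$, and over the cells. ∎

**Theorem 2.** *Recall that $Q=24L\log_2T$, where $L=O(d\ln(2/\delta)+\ln T)$.*

1. *With capping off, Algorithm 1 makes at most $2\kappa Q$ false positives and $\sqrt{TQ}$ false negatives in expectation.*
2. *With capping on, it makes at most $2\kappa Q+C_d\gamma^{-d/2}$ mistakes in expectation, and never more than $C_d\gamma^{-d/2}$ false negatives.*

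*Proof of Theorem 2.* By Lemmas 3 and 4, the expected number of false positives is at most $2\kappa Q$ plus twice the expected number of capped false positives. This gives the first bound in part 1 and, with Lemma 6, all of part 2.

With capping off, let $f_t$ be the conditional probability of a false negative in round $t$. When one occurs, every candidate that rejects $A_t$ is deleted, so $\mathbb E_t\mu_t\ge f_t^2$. The Cauchy–Schwarz inequality and Lemma 3 give $\mathbb E\sum_tf_t\le\sqrt{TQ}$. ∎

## 5 Lower Bounds

In this section the norm is Euclidean and $\alpha\le1/2$. Learners may be randomized, and may also publish the two constant rules, under which nobody moves. We use distributions over fixed feasible sequences, so any bound that holds on average also holds for some such sequence.

### 5.1 Necessity of the margin term

**Theorem 3.** *There are $c_0,\gamma_0>0$, depending only on $d$ and $\alpha$, with the following property. Let $0<\gamma\le\gamma_0$ and $\delta\le\gamma^2$, and let $K$ be an integer with $1\le K\le\min\{c_0\gamma^{-d/2},\sqrt T\}$. For every learner there is a feasible sequence with $d_*\ge\alpha/(32\sqrt d)$ on which either the expected number of mistakes exceeds $c_0K$ or the expected regret is at least $T/(12K)$.*

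The construction offers $K$ attractive directions in turn. Each may be ruled out by rare positive agents, and the learner can hardly tell whether it is without rejecting one of them.

*Proof of Theorem 3.* Rescale so that $\alpha=1$. The condition $\delta\le\gamma^2$ is preserved, and points of norm at most $2$ are allowed. Below, $C$ denotes constants depending only on $d$, and $\gamma$ is small in terms of $d$. Put

$$
a=\frac1{2\sqrt d},\qquad\lambda=\sqrt{2\gamma},\qquad\tau=4\lambda^2=8\gamma.
$$

**Directions.** In $\mathbb R^{d-1}$, take spheres about the origin with radii in $[a/2,a]$ spaced $16\lambda^2$ apart. On each, take a maximal $4\lambda$-separated set. This gives at least $\lambda^{-d}/C$ points. For small $c_0$ we can select $u_1,\dots,u_K$ among them, in order of nonincreasing norm. For $i<j$,

$$
D_{ij}:=\frac{(u_i-u_j)^\top u_i}{|u_i|}\ge\max\big\{|u_i|-|u_j|,\ |u_i-u_j|^2\big\}\ge16\lambda^2. \tag{3}
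$$

Here we used $2(u_i-u_j)^\top u_i\ge|u_i-u_j|^2$ and $|u_i|\le1/2$. Define

$$
\phi_j(x)=(u_j,1)^\top x,\qquad y^j=(u_j,1)/|(u_j,1)|.
$$

**Agents.** There are three kinds.

- The *anchors* are the origin, which is negative, and the positive points $(e_d\pm e_i)/2$ for $i<d$.
- The $j$th *target* is the positive point $(1+\delta)y^j$.
- A $j$th *obstacle* is the random positive point

$$
\big(\xi,\ -u_j^\top\xi+\tau(J-\tfrac12)\big),\qquad\xi=-\frac{u_j}{2|u_j|}+\lambda\zeta.
$$

The vector $\zeta$ has a fixed smooth density supported in the unit ball. Independently, $J$ is binomial with parameters $(d+1,\frac12)$, conditioned to be *even* or *odd*. In the even case, $J=0$ has probability $2^{-d}$. Anchors and obstacles have norm less than $1$.

**Sequences.** Let $n=\lfloor T/K\rfloor\ge K$ and $\beta=K/(3n)\le1/3$. There are $K$ blocks of $n$ rounds. Each agent in block $j$ is independently a uniform anchor with probability $1/3$, a $j$th obstacle with probability $\beta$, and the $j$th target otherwise. Leftover rounds use the origin.

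Under $P_0$, all obstacles are even. Under $P_j$, they are even before block $j$ and odd in block $j$, and every later agent is the origin.

All positive points have last coordinate at least $a/8$. So $d_*\ge a/16$, and $(e_d,-\delta)$ is always a benchmark. Under $P_j$, the classifier $(y^j,-\delta)$ is also a benchmark. The conditions for anchors and targets are immediate. Odd $j$th obstacles have $\phi_j\ge\tau/2$. By (3), an $i$th obstacle with $i<j$ has

$$
\phi_j\ge\tfrac12D_{ij}-\lambda\sqrt{D_{ij}}-\tfrac12\tau\ge\tfrac14D_{ij}-\tfrac12\tau\ge\tfrac12\tau.
$$

The classifier is therefore at least $\tau/4-\delta\ge\gamma$ on these obstacles. It leaves the $j$th target truthful.

**One round of block $j$.** For a published rule $H$, let $e(H)$ be its mistake probability when obstacles are even. Call $H$ *regular* if it is correct on all anchors. An irregular rule has $e(H)\ge1/(6d)$. A regular rule $(y,b)$ has $b<0$ and $y_d>|y_i|$ for $i<d$. Under it, each positive anchor and each obstacle is either rejected or manipulates.

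Call a round *exceptional* if $H$ is irregular, or $H\ge1$ at the target, or a false negative occurs. This is determined by the transcript. In every other round, a positive agent manipulates. We claim that, with even obstacles,

$$
\Pr(\text{exceptional})\le Ce(H)/\beta. \tag{4}
$$

Only the case of a regular $H$ with $H\ge1$ at the target needs an argument. There $y^\top y^j\ge1/(1+\delta)$, so $|y-y^j|\le\sqrt{2\delta}\le\sqrt2\,\gamma$. An obstacle with $J=0$ then has $H\le-\tau/4+\sqrt2\,\gamma<0$. Thus $e(H)\ge2^{-d}\beta$, which proves (4).

Next we claim that the laws of the observation under even and odd obstacles satisfy

$$
\mathrm{TV}\le Ce(H)+C\beta\lambda^{d+1}. \tag{5}
$$

This is trivial for irregular $H$. For regular $H$, write $y=(y',y_d)$. The report of an accepted obstacle $x$ depends only on the line $x+\mathbb Ry$. That line is determined by its intersection with $\{\phi_j=0\}$, whose first $d-1$ coordinates are

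$$
\xi-\tau(J-\tfrac12)w,\qquad w=\frac{y'}{u_j^\top y'+y_d},\qquad|w|\le2\sqrt d.
$$

The even and odd densities of this vector differ by $2^{-d}$ times a finite difference of order $d+1$, with step $\tau w$, of a translate of the density of $\xi$. That difference has $L^1$ norm at most $C(\tau/\lambda)^{d+1}\le C\lambda^{d+1}$.

It remains to account for rejected obstacles. An even obstacle is rejected with probability at most $e(H)/\beta$. Since $y_d>0$, increasing $J$ increases $H$. So an odd obstacle is rejected with probability at most

$$
\Pr(\text{rejected}\mid J=0)\le2^de(H)/\beta.
$$

Adding these three contributions and multiplying by $\beta$ proves (5).

**Conclusion.** Suppose that the expected number of mistakes under $P_0$ is at most $c_0K$. Choose a block $j$ that contributes at most $c_0$. Couple the transcripts under $P_0$ and $P_j$ round by round. By (5), they differ by the end of block $j$ with probability at most

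$$
Cc_0+Cn\beta\lambda^{d+1}\le Cc_0+C\lambda.
$$

By (4), the expected number of exceptional rounds under $P_0$ is at most $Cc_0K/\beta=3Cc_0n$. The two transcripts agree before block $j$. So under $P_j$, the first $j$ blocks contain at most $C(c_0+\lambda)n$ exceptional rounds in expectation.

Comparing with $(y^j,-\delta)$, the regret under $P_j$ is at least the number of targets in block $j$ minus the number of these exceptional rounds. For small $c_0$ and $\gamma_0$, its expectation is at least

$$
\frac n3-C(c_0+\lambda)n\ge\frac n6\ge\frac T{12K}.\qquad∎
$$

Let $M^*(R)$ be the infimum of the worst-case expected number of mistakes over learners whose expected regret is at most $R$ on every feasible sequence.

**Corollary 1.** *Fix $d\ge2$, Euclidean costs and $\alpha\le1/2$, and let $\delta=1/T$. There are constants $c_1,C_1,\gamma_1>0$ such that, for all large $T$, all $\gamma\in[0,\gamma_1]$ and all $R\in[\sqrt T,T/13]$,*

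$$
M^*(R)\ge c_1\min\{\gamma^{-d/2},\,T/R\}.
$$

*If also $R\ge C_1\sqrt T\ln T$, then*

$$
M^*(R)\le C_1\min\{\gamma^{-d/2}+\ln^2T,\ \sqrt T\ln T\}.
$$

*For such $R$, it follows that $M^*(R)=\Theta(\gamma^{-d/2})$ whenever $\ln^2T\le\gamma^{-d/2}\le T/R$.*

*Proof of Corollary 1.* For the upper bound, use Theorems 1 and 2 with capping on exactly when $\gamma^{-d/2}\le\sqrt T\ln T$. This part holds for every norm and every $\alpha$.

For the lower bound, put $\gamma'=\max\{\gamma,T^{-1/d}\}$, so that $\delta\le\gamma'^2$. Every benchmark for $\gamma'$ is a benchmark for $\gamma$. Apply Theorem 3 to $\gamma'$ with

$$
K=\big\lfloor\min\{c_0\gamma'^{-d/2},\,T/(13R)\}\big\rfloor.
$$

For small $\gamma_1$ and large $T$ we have $K\ge1$, and $T/(12K)>R$. ∎

### 5.2 Necessity of the horizon terms

**Proposition 1.** *Let $\gamma\le\alpha/4$ and $\delta\le\alpha/8$. Suppose that a learner's expected mistakes plus expected regret are at most an integer $R\ge1$ on every feasible sequence.*

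1. *Then $R=\Omega(\sqrt T)$.*
2. *If $m\ge1$ is an integer with $2R\,4^m\le T$ and $m\delta\le\alpha/2$, the learner makes at least $m/2$ expected mistakes on some feasible sequence.*

In particular, for $\delta=1/T$ and fixed $\epsilon>0$, a bound $R\le T^{1-\epsilon}$ forces $\Omega(\log T)$ mistakes.

*Proof of Proposition 1.* For part 1, take unit vectors $y^1,y^2$ with inner product $1/2$. Draw agents uniformly from a negative point at the origin and the positive points $(\alpha+\delta)y^1$ and $(\alpha+\delta)y^2$. The midpoint of the positive points has norm less than $\alpha$. So every rule errs on, or is manipulated by, one of the three points. Expected mistakes plus manipulations are therefore at least $T/3$.

Both classifiers $(y^i,-\delta)$ are benchmarks. Thus OPT is at most the smaller of the two positive counts, which has mean $T/3-\Omega(\sqrt T)$.

For part 2, use $m$ blocks of lengths $n_i=6R\,4^{i-1}$, followed by negative agents at the origin. Block $i$ consists of positive agents at $(\alpha+i\delta)e_1$, except that one uniformly chosen round holds a negative agent at $i\delta e_1$. The classifier $(e_1,-(m+1)\delta)$ is a benchmark.

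Fix $i$ and modify the sequence so that block $i$ is entirely positive and all later agents are at the origin. Now $(e_1,-i\delta)$ is a benchmark, and $\mathrm{OPT}\le\sum_{j<i}n_j\le n_i/3$. Since $R\le n_i/6$, at least half of the agents in block $i$ are, in expectation, accepted without moving. Any rule with this effect accepts $i\delta e_1$.

The original and modified sequences agree until the negative agent of block $i$ arrives. That agent is therefore accepted with probability at least $1/2$. Sum over $i$. ∎

## 6 Conclusion

For fixed dimension and fixed clearance $\gamma>0$, a learner can approach the least manipulated benchmark at a nearly optimal rate while making only polylogarithmically many mistakes. As $\gamma$ shrinks, the required number of mistakes for Euclidean costs grows like $\gamma^{-d/2}$ until it reaches about $\sqrt T$.

Algorithm 1 enumerates a net, and we do not know whether this can be avoided. For $\delta=1/T$, a factor of $\log T$ separates Proposition 1 from Theorem 2. When $d_*>2/c$, the finite bounds of Shen et al. (2024) are stronger than ours for the norms they cover.

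## References

- Ahmadi, Beyhaghi, Blum, Naggita (2021). The strategic perceptron. *EC*.
- Alon, Cesa-Bianchi, Gentile, Mannor, Mansour, Shamir (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Chen, Liu, Podimata (2020). Learning strategy-aware linear classifiers. *NeurIPS*.
- Cholaquidis (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.
- Dong, Roth, Schutzman, Waggoner, Wu (2018). Strategic classification from revealed preferences. *EC*.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Hardt, Megiddo, Papadimitriou, Wootters (2016). Strategic classification. *ITCS*.
- Helmbold, Littlestone, Long (2000). Apple tasting. *Inform. and Comput.*
- Hutton, Melrod, Shao (2026). On randomized algorithms in online strategic classification. arXiv:2602.06257.
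- Kocák, Neu, Valko, Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- Lechner, Urner (2022). Learning losses for strategic classification. *AAAI*.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Milli, Miller, Dragan, Hardt (2019). The social cost of strategic classification. *FAT\**.
- Motzkin, Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*
- Shen, Ho-Nguyen, Giang-Tran, Kılınç-Karzan (2024). Mistake, manipulation and margin guarantees in online strategic classification. arXiv:2403.18176.
- Sinha, Vaze (2025). Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. Preprint.
- Zhang, Conitzer (2021). Incentive-aware PAC learning. *AAAI*.
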